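\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamic Data Pricing with Limited Commitment:\\ A Sharp Bound on Demand Pass-Through}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of a buyer's demand reaches the sellers in the three-tier data market of Bo, Yang and Wang (2025) when prices cannot be fixed for the whole trading period. The broker may fix a price at most $h$ time units ahead and the buyer at most $H\ge h$ ahead, under an arbitrary finite protocol of posting dates. For small $h$ and sufficiently many sellers, we prove that every protocol has a unique pure subgame perfect equilibrium, in which the sensitivity of data quality to the buyer's valuation is at most of order $h^2H^2$. This order is attained, whereas under full commitment the sensitivity is a positive constant. As $H\to0$ and the number of sellers grows, we find the best constant over all protocols. Rolling advance notice achieves it, and consecutive fixed-term prices lose a factor between $32/5$ and $12$. For a chain of $k$ price-setters with horizons $h_1\le\dots\le h_k$, again with small $h_1$ and many sellers, the sharp order is $\prod_j h_j^{j2^{k-j}}$.

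\vspace{0.1in}
\noindent\textbf{Keywords}: Stackelberg game, data market, dynamic pricing, limited commitment, hold-up.
\end{abstract}

\section{Introduction}

Data are usually traded through intermediaries, so the party that values a data product is not the party that pays for collecting and cleaning its inputs. A demand-driven market works only if a higher valuation at the top of this chain produces better data at the bottom. Markets with a buyer, an intermediary and many data owners are studied by \cite{BL24} and \cite{FJ24}, and dynamic pricing by a single platform is studied by \cite{BYH26}.

Our starting point is the continuous-time model of \cite{BYW25}. A buyer posts a price to a broker, the broker posts a price to $n$ sellers, and the sellers adjust the quality of their data. Using a mean field approximation, those authors construct an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Stackelberg equilibrium with errors of order $n^{-1/2}$. They emphasize that prices enter the followers' objectives and do not enter the dynamics. Both leaders in their model announce an entire price process at time zero and never reconsider it. Since quality is a stock, a leader who could reconsider would see no reason to reward effort that has already been made. It is therefore natural to ask how far the commitment assumption can be weakened.

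The time inconsistency of open-loop leadership goes back to \cite{SC73} and \cite{KP77}. The closest precedent for our formulation is \cite{RS85}, who make the length of the commitment period a parameter of a dynamic game. Feedback leadership in continuous time is developed by \cite{BH84}. In several settings a little commitment goes a long way. \cite{ReS90} give conditions under which overlapping short contracts reproduce a long one, and our rolling protocol borrows the idea of overlap. \cite{DV10} show that two-part tariffs make contract length irrelevant in a bilateral hold-up problem. \cite{ST07} find that modest credibility secures most of the gains from commitment in a monetary model.

For mean field Stackelberg games, approximate equilibria with a committed leader are constructed by \cite{NC12} and \cite{MB18}, and general convergence rates are given by \cite{BHWY25}. Feedback equilibria are studied by \cite{HY20}. We know of no earlier bound that covers all posting schedules, or that determines how the commitment horizons of several tiers combine.

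In this paper we keep the dynamics and payoffs of \cite{BYW25} and let prices be posted according to a \emph{protocol}. Postings may be irregular, staggered or overlapping, and the leaders may move in any order. We require only that the broker never fixes a price more than $h$ ahead and the buyer never more than $H\ge h$ ahead. The \emph{pass-through} $\Lambda$ is the derivative of expected total quality with respect to the buyer's valuation. Under full commitment it is a positive constant (Proposition~\ref{prop:full}).

We make two contributions, both for small $h$ and large $n$. First, every protocol has a unique pure subgame perfect equilibrium, and the largest pass-through that a protocol can deliver is of exact order $h^2H^2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, a buyer who commits for the whole period cannot make up for a broker who does not. With $k$ price-setters and a common horizon $h$, the order is $h^{2^{k+1}-k-2}$, so the exponents are $1,4,11,26,\dots$. Second, for the original market we solve the design problem to leading order (Theorem~\ref{thm:constant}). For an explicit constant $\mathcal C>0$,
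\[
\sup_{\text{protocols}}\Lambda=\frac{\mathcal C}{6}\,h^2\,(3H^2+3hH-2h^2)\,\big(1+O(H+n^{-1})\big).
\]
These are statements about the exact $n$-seller game. An additive mean field error of order $n^{-1/2}$ could be far larger than the quantity being estimated.

The order $h^2H^2$ has a simple explanation. A price promised by the broker affects effort for a time at most $h$, so the broker passes on only a fraction of order $h$ of its marginal value of quality. A price promised by the buyer raises the broker's prices by order $h$ over a period of length $H$, and the sellers anticipate these prices for a further period of length $H$. The buyer therefore passes on a fraction of order $hH^2$, and the two fractions multiply. The proof must control the reactions of all later movers, uniformly in the number of moves. We do this by a backward induction on the equilibrium response to a single deviation.

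Section~\ref{sec:model} defines the game. Sections~\ref{sec:followers} and~\ref{sec:leaders} analyze the sellers and the price-setters and prove the upper bound. Section~\ref{sec:optimal} constructs the protocols that attain it, and Section~\ref{sec:full} makes the comparison with full commitment. An auxiliary estimate is proved in the appendix.

\section{The Model and Problem Formulation}\label{sec:model}

Fix $T>0$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry independent $\mathbb F$-Brownian motions $W^0,\dots,W^n$. Let $\mathbb F^0$ be the filtration of $W^0$. Efforts are $\mathbb F$-progressive. Prices are $\mathbb G$-progressive, where $\mathbb G$ is either $\mathbb F^0$, as in \cite{BYW25}, or $\mathbb F$.

We write $\mathbb L^2_{\mathbb F}$ and $\mathbb L^2_{\mathbb G}$ for the corresponding Hilbert spaces, with inner product $\ip{x}{y}=\E\int_0^Tx_ty_t\,dt$. The orthogonal projection onto $\mathbb L^2_{\mathbb G}$ is $(\Pi x)_t=\E[x_t|\mathcal G_t]$. Put $|x|_t=(\E x_t^2)^{1/2}$, and let $\|x\|_q$ be the $L^q(0,T)$ norm of $t\mapsto|x|_t$. Processes vanish outside $[0,T]$, and pointwise bounds are understood almost everywhere.

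Seller $i$ chooses an effort $u^i\in\mathbb L^2_{\mathbb F}$, and its quality follows
\begin{equation}\label{eq:state}
dQ^i_t=\big(\alpha(m_t-Q^i_t)+u^i_t\big)dt+\sigma dW^i_t+\sigma_0dW^0_t,\qquad Q^i_0=q_0,\qquad m=\frac1n\sum_{i=1}^nQ^i.
\end{equation}
There are $k\ge1$ tiers of price-setters. Tier $j$ offers the price $p^j\in\mathbb L^2_{\mathbb G}$ to tier $j-1$, and tier $1$ buys from the sellers. The payoffs are
\begin{align}
J^F_i&=a_1\ip{p^1}{Q^i}-\frac b2\|Q^i\|_2^2-\frac1{2\theta}\|u^i\|_2^2,\label{eq:JF}\\
J_j&=a_{j+1}\ip{p^{j+1}}{m}-a_j\ip{p^j}{m}-\frac{\kappa_j}{n}\sum_{i=1}^n\|Q^i\|_2^2-\frac12\|p^j\|_2^2,\qquad 1\le j\le k.\label{eq:Jj}
\end{align}
Here $\alpha,b,\theta,a_j>0$ and $\kappa_j\ge0$. We set $a_{k+1}=1$ and $p^{k+1}\equiv\lambda$, where the constant $\lambda$ is the buyer's valuation of quality. We call $k,T,\alpha,b,\theta,(a_j),(\kappa_j)$ the \emph{data}.

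The market of \cite{BYW25} is the case $k=2$. In their notation,
\[
(p^1,p^2)=(p^{\rm br},p^{\rm bu}),\quad(a_1,a_2)=(a,\nu),\quad(\kappa_1,\kappa_2)=(\kappa,\rho),\quad u^i=\beta\tau^i,\quad\theta=\frac{\beta^2}{2c}.
\]
They confine prices to a ball that is treated as inactive, and we omit it. We do not need their conditions $2\kappa\ge a^2$ and $2\rho\ge\nu^2$.

\begin{definition}[Posting protocol]
A protocol is a finite list of moves $e=1,\dots,N$, with deterministic dates $0=d_1\le\dots\le d_N<T$ and intervals $I_e\subset[d_e,T)$, such that:
\begin{itemize}
\item[{\rm(i)}] each move is a price move of one tier or an effort move, and the intervals of each tier partition $[0,T)$;
\item[{\rm(ii)}] at each date the last move, and no other, is an effort move, whose interval runs from that date to the next date (or to $T$).
\end{itemize}
The protocol has horizons $h_1,\dots,h_k$ if $I_e\subset[d_e,d_e+h_j]$ for every move $e$ of tier $j$.
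\end{definition}

Throughout, $0<h_1\le\dots\le h_k\le T$. Every effort interval has length at most $h_1$, because the price $p^1$ on it must have been posted by its starting date.

At a price move, the tier concerned irrevocably chooses its price process on $I_e$. At an effort move, the sellers simultaneously choose their effort processes on $I_e$. We call these choices \emph{plans}. As in the open-loop Stackelberg model, later movers know the earlier plans. A strategy is an arbitrary map from histories of plans to plans.

\begin{definition}[Equilibrium and pass-through]
An equilibrium is a pure strategy profile from which no player can profitably deviate after any history. When it is unique, its pass-through is $\Lambda=\partial_\lambda\E\int_0^Tm_t\,dt$.
\end{definition}

The game of \cite{BYW25} has a single date, at which the buyer, the broker and the sellers move in that order. Two other protocols will be important. In both, higher tiers move first at a common date.
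\begin{itemize}
\item In the \emph{fixed-term protocol}, each $h_j$ divides $h_{j+1}$ and $h_k$ divides $T$. At every multiple of $h_j$, tier $j$ posts its price for the next $h_j$ time units.
\item In the \emph{rolling protocol}, the dates are the multiples of a mesh $\Delta\le h_1$ that divides $T$. Each tier posts its price for each grid cell at the earliest date that its horizon permits.
\end{itemize}

It is convenient to regard $\lambda$ as a plan chosen by tier $k+1$ at a move $e=0$, with $d_0=0$, $I_0=[0,T)$ and $h_{k+1}=T$. Define
\begin{equation}\label{eq:gamma}
\gamma_1=h_1,\qquad\gamma_j=h_j^{\,j}\,\gamma_1\cdots\gamma_{j-1}\quad(2\le j\le k+1),\qquad\Gamma=\gamma_1\cdots\gamma_k=\prod_{j=1}^kh_j^{\,j2^{k-j}}.
\end{equation}
Then $\gamma_{k+1}=T^{k+1}\Gamma$, and every $\gamma_j$ is at most $h_1$ times a constant depending on $k$ and $T$. For $k=2$ we have $\Gamma=h_1^2h_2^2$.

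\section{Game Problem for Followers}\label{sec:followers}

In this section we set up the backward induction and derive the sellers' optimality condition.

\subsection{Equilibrium responses}

A \emph{profile} is a vector $X=(p^1,\dots,p^{k+1},u^1,\dots,u^n)$, and a \emph{direction} is a difference of two profiles. The states of a direction are the differences of the states, so they solve \eqref{eq:state} with $q_0=\sigma=\sigma_0=0$. Each payoff satisfies $J(X+\hat X)=J(X)+D(X,\hat X)+\frac12D(\hat X,\hat X)$, where
\begin{align}
D^F_i(X,\hat X)&=\ip{a_1p^1-bQ^i}{\hat Q^i}+a_1\ip{Q^i}{\hat p^1}-\theta^{-1}\ip{u^i}{\hat u^i},\label{eq:DF}\\
D_j(X,\hat X)&=\ip{a_{j+1}p^{j+1}-a_jp^j}{\hat m}-\frac{2\kappa_j}n\sum_{i}\ip{Q^i}{\hat Q^i}+a_{j+1}\ip{m}{\hat p^{j+1}}-\ip{p^j+a_jm}{\hat p^j}.\label{eq:Dj}
\end{align}

We say that the game is \emph{solved after $e$} if every subgame starting at a later move has a unique equilibrium, whose outcome is a continuous affine function of the history, including $\lambda$. In that case, add $v$ to the plan chosen at move $e$ and let all later moves readjust. We call the resulting direction a \emph{response at $e$}. It is denoted by $R_ev$ for a price move, and by $R^i_ev$ if seller $i$ alone changes its plan at an effort move.

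A response vanishes before time $d_e$. By uniqueness, $R_ev$ is invariant under permutations of the sellers, so it has $Q^i=m$ for all $i$. Subtracting the first-order conditions of two equilibrium outcomes shows that a response $X$ at $e$ satisfies
\begin{equation}\label{eq:foc}
D_l(X,R_{e'}v')=0,\qquad D^F_i(X,R^i_{e'}v')=0
\end{equation}
for all $v'$, at every later price move $e'$ of tier $l$ and every later effort move $e'$, respectively.

The induction carries the following bounds, with constants $M_0,\dots,M_k$ to be chosen. For a price move of tier $j$ and $X=R_ev$,
\begin{equation}\tag{P}\label{P}
\|m\|_\infty+\|p^{j+1}\|_\infty\le M_j\gamma_j\|v\|_1,\qquad\|p^j-v\|_\infty\le\sqrt{h_1}\,\|v\|_1.
\end{equation}
For an effort move, $X=R^i_ev$ and every seller $i'$,
\begin{equation}\tag{E}\label{E}
\|m\|_\infty+\|p^1\|_\infty\le\frac{M_0}n\|v\|_1,\qquad\|Q^{i'}\|_\infty+\|u^{i'}-\delta_{ii'}v\|_\infty\le M_0\Big(\delta_{ii'}+\frac1n\Big)\|v\|_1.
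\end{equation}
Let $(\mathrm H_e)$ be the statement that the game is solved after $e$ and that \eqref{P} or \eqref{E} holds at every move $e'>e$. The statement $(\mathrm H_N)$ is vacuous.

The order in which constants are chosen matters. A constant $C$ depends only on the data. A constant $C_j$ may also depend on $M_1,\dots,M_{j-1}$, and a constant $C'$ on all of $M_0,\dots,M_k$. None depends on $n$, the horizons or the protocol. We always assume $h_1\le h_*$ and $n\ge n_*$. The thresholds $h_*\le1$ and $n_*$ are chosen last, so that the finitely many quantities $C'\sqrt{h_1}$ and $C'/n$ appearing below are at most $1/2$.

We repeatedly use the following duality. Let $x\in\mathbb L^2_{\mathbb F}$ (or $\mathbb L^2_{\mathbb G}$), and suppose that $|\ip xv|\le A\|v\|_1$ for all $v$ in the same space supported on $I$. Then $|x|_s\le A$ on $I$. To see this, take $v=x\one_{\{s\in I:\,|x|_s>A\}}$.

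\subsection{The sellers' optimality condition}

Define
\[
(\Y f)_s=\E\Big[\int_s^T\exp(-\alpha(t-s))f_t\,dt\,\Big|\,\mathcal F_s\Big].
\]
Then $|\Y f|_s\le\int_s^T|f|_t\,dt$, and hence $\|\one_{[d,T]}\Y f\|_1\le\int_d^T(t-d)|f|_t\,dt$. The next estimate is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:stable}
Let $t_*\in[0,T]$ and $\alpha'\in\{0,\alpha\}$, and let $Bx=bx+a_1^2\one_U\Pi x$ for a Borel set $U\subset[0,T]$. If $x,f\in\mathbb L^2_{\mathbb F}$ satisfy $x_0=0$ and $\dot x=-\alpha'x+f-\theta\one_{[t_*,T]}\Y Bx$, then $\|x\|_\infty\le C\|f\|_1$.
\end{lemma}

Given a move $e$, let $U_l=U_l(e)$ be the union of the intervals of the later moves of tier $l$, so that $U_{k+1}=\emptyset$. Let $U_0$ be the union of the later effort intervals. It has the form $[t_*,T)$, and $t_*=d_e$ if $e$ is a price move. For a response at $e$, put
\[
y^i=\Y(a_1p^1-bQ^i),\qquad z^i=\one_{U_0}(u^i-\theta y^i).
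\]
In the mean field game $z^i$ would vanish. The next lemma shows that it is small relative to the size of the response.

\begin{lemma}\label{lem:sellers}
Under $(\mathrm H_e)$, every response at $e$ satisfies
\[
|z^i|_s\le\frac{C'}n\int_{s-h_1}^T\big(|p^1|_t+|Q^i|_t\big)dt.
\]
\end{lemma}

\begin{proof}
Let $e'>e$ be an effort move and $\hat X=R^i_{e'}v'$. The derivative of $\hat Q^i$ is $-\alpha\hat Q^i+\alpha\hat m+\hat u^i$. Fubini's theorem therefore gives $\ip{a_1p^1-bQ^i}{\hat Q^i}=\ip{y^i}{\alpha\hat m+\hat u^i}$, and \eqref{eq:foc} becomes
\[
\ip{z^i}{v'}=-\ip{z^i}{\hat u^i-v'}+\theta\alpha\ip{y^i}{\hat m}+\theta a_1\ip{Q^i}{\hat p^1}.
\]
The process $\hat u^i-v'$ is supported after $I_{e'}$, while $\hat m$ and $\hat p^1$ are supported after $d_{e'}$. For $s\in I_{e'}$ we have $d_{e'}\ge s-h_1$. By \eqref{E} and duality,
\[
|z^i|_s\le2M_0\int_s^T|z^i|_t\,dt+\frac{C'}n\int_{s-h_1}^T\big(|p^1|_t+|Q^i|_t\big)dt,\qquad s\in U_0.
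\]
The last term is nonincreasing in $s$, so the backward Gronwall inequality gives the claim.
\end{proof}

\section{Optimal Control Problem for Leaders}\label{sec:leaders}

We now estimate the responses at a move $e$ under $(\mathrm H_e)$, and then close the induction.

\subsection{Propagation of a deviation through the tiers}

If its price had no effect on quality, tier $l$ would set $p^l=-a_l\Pi m$. We measure the prices that remain to be posted from this hold-up level. For a response at $e$, define
\[
\pi^l=p^l+a_l\one_{U_l}\Pi m,\qquad r^l=\one_{U_l}\pi^l,\qquad\mu=\|m\|_\infty<\infty.
\]
Thus $\pi^l=r^l$, except that $\pi^j=v+r^j$ when $X=R_ev$ and $e$ belongs to tier $j$.

\begin{lemma}\label{lem:leaders}
Assume $(\mathrm H_e)$ and let $X$ be a response at $e$. If $e'>e$ is a move of tier $l$ and $\hat X=R_{e'}v'$, then
\begin{equation}\label{eq:leaderfoc}
\ip{r^l}{v'}=\ip{a_{l+1}\pi^{l+1}-a_l\pi^l}{\hat m}-\ip{r^l}{\hat p^l-v'}+\mathcal R,\qquad|\mathcal R|\le CM_l\gamma_l\mu\|v'\|_1.
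\end{equation}
Consequently, for $1\le l\le k$,
\begin{equation}\label{eq:cascade}
|r^l|_s\le CM_l\gamma_l\Big(\mu+\int_{s-h_l}^T\big(|\pi^{l+1}|_t+|\pi^l-r^l|_t\big)dt\Big)+2\sqrt{h_1}\int_{s-h_l}^T|r^l|_t\,dt.
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:Dj} we have $\hat Q^i=\hat m$. Also, $\hat p^l$ lies in $\mathbb L^2_{\mathbb G}$ and is supported on $U_l$, so $\ip{p^l+a_lm}{\hat p^l}=\ip{r^l}{\hat p^l}$. Collect in $\mathcal R$ the terms that pair $m$ or $\Pi m$ with $\hat m$ or $\hat p^{l+1}$. Then \eqref{eq:foc} and \eqref{P} give \eqref{eq:leaderfoc}.

For $s\in I_{e'}$, the direction $\hat X$ vanishes before $d_{e'}\ge s-h_l$. Hence \eqref{eq:cascade} follows from \eqref{P}, duality and $CM_l\gamma_l\le\sqrt{h_1}$.
\end{proof}

The last term of \eqref{eq:cascade} can be absorbed. Let $d=d_e$, $h_l\le\bar h\le T$ and $w(s)=\exp(-(s-d)/\bar h)$ for $s\ge d$. Then
\begin{equation}\label{eq:weight}
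\int_{(s-\bar h)\vee d}^Tw(t)\,dt\le3\bar h\,w(s).
\end{equation}
For small $h_1$, the positive operator $f\mapsto2\sqrt{h_1}\int_{(\cdot-h_l)\vee d}^Tf$ therefore maps $w$ below $w/2$ and $1$ below $1/2$. It also maps integrable functions to bounded ones. Iterating, we obtain the following rule: \emph{if the first term on the right of \eqref{eq:cascade} is at most $Aw+A'$, then $|r^l|_s\le2(Aw(s)+A')$.}

Applying the rule with $A=0$, successively for $l=k,k-1,\dots$, gives
\begin{equation}\label{eq:above}
\|r^l\|_\infty\le C'\gamma_l\mu
\end{equation}
for every $l>j$ if $e$ is a move of tier $j$, and for every $l\ge1$ if $e$ is an effort move.

\begin{lemma}[Response to a price]\label{lem:price}
Assume $(\mathrm H_e)$, where $e$ is a move of tier $j\le k+1$. Let $X=R_ev$ with $\|v\|_1=1$. Put $d=d_e$, $w(s)=\exp(-(s-d)/h_j)$, and $\omega_l=h_j^{\,j-1-l}\gamma_l\cdots\gamma_{j-1}$ for $l<j$. Then, with the convention $p^{k+2}=0$,
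\begin{gather}
\|m\|_\infty+\|p^{j+1}\|_\infty\le C_j\gamma_j,\qquad\|p^j-v\|_\infty\le C'h_1,\qquad\|z^i\|_1\le C'\gamma_j/n,\label{eq:price1}\\
|r^j|_s\le C'\gamma_j(w(s)+\gamma_j),\qquad|r^l|_s\le C'(\omega_lw(s)+\gamma_l\gamma_j)\quad(l<j).\label{eq:price2}
\end{gather}
\end{lemma}

\begin{proof}
Since $v$ is supported on $[d,d+h_j]$, we have $\int_{s-h_j}^T|v|_t\,dt\le9w(s)$. By \eqref{eq:cascade}, \eqref{eq:above} and the absorption rule,
\begin{equation}\label{eq:own}
|r^j|_s\le C'\gamma_j(w(s)+\mu),\qquad\text{and so}\qquad\int_{s-h_j}^T|\pi^j|_t\,dt\le10w(s)+\mu.
\end{equation}
These bounds are immediate for $j=k+1$, where $r^j=0$.

Now apply \eqref{eq:cascade} to $l=j-1,j-2,\dots,1$, using $h_l\le h_j$. The first step contributes the factor $CM_{j-1}\gamma_{j-1}$ to the coefficient of $w$. By \eqref{eq:weight}, each later step contributes $CM_l\gamma_lh_j$. Thus
\begin{equation}\label{eq:below}
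|r^l|_s\le C_j\omega_lw(s)+C'\gamma_l\mu,\qquad l<j.
\end{equation}
Let $S=\int_d^T(t-d+h_1)|\pi^1|_t\,dt$. We claim that
\begin{equation}\label{eq:S}
S\le C_j\gamma_j+C'h_1\mu.
\end{equation}
For $j\ge2$, this follows from \eqref{eq:below}, since $\int_d^T(t-d+h_1)w(t)\,dt\le2h_j^2$ and $h_j^2\omega_1=\gamma_j$. For $j=1$, \eqref{eq:own} gives $S\le2h_1+C'h_1(h_1^2+\mu)\le3h_1+C'h_1\mu$.

All sellers respond identically, so with $B=b+a_1^2\one_{U_1}\Pi$,
\begin{equation}\label{eq:mean}
\dot m=z^i+\theta\one_{[d,T]}\Y(a_1\pi^1-Bm).
\end{equation}
Lemma~\ref{lem:sellers} gives $\|z^i\|_1\le C'(S+\mu)/n$, and Lemma~\ref{lem:stable} gives $\mu\le C(S+\|z^i\|_1)$. For $n\ge n_*$ these imply $\mu\le CS$. Then \eqref{eq:S} and $h_1\le h_*$ give $\mu\le C_j\gamma_j$.

Finally, \eqref{eq:above} gives $\|p^{j+1}\|_\infty\le C\mu$, and we have $p^j-v=r^j-a_j\one_{U_j}\Pi m$. The remaining assertions follow by inserting the bound on $\mu$ into the preceding estimates.
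\end{proof}

\begin{lemma}[Response to an effort]\label{lem:effort}
Assume $(\mathrm H_e)$, where $e$ is an effort move. Then \eqref{E} holds at $e$ with a constant $C$ in place of $M_0$.
\end{lemma}

\begin{proof}
Let $X=R^i_ev$ with $\|v\|_1=1$. By \eqref{eq:above}, $\|\pi^1\|_\infty\le C'h_1\mu$ and $\|p^1\|_\infty\le C\mu$. For each seller $i'$,
\[
\dot Q^{i'}=-\alpha Q^{i'}+\alpha m+\delta_{ii'}v+z^{i'}+\theta\one_{U_0}\Y(a_1p^1-bQ^{i'}).
\]
Lemma~\ref{lem:stable} with $U=\emptyset$ gives $\|Q^{i'}\|_\infty\le C(\delta_{ii'}+\mu+\|z^{i'}\|_1)$. Lemma~\ref{lem:sellers} gives $\|z^{i'}\|_\infty\le C'(\mu+\|Q^{i'}\|_\infty)/n$. Hence
\[
\|Q^{i'}\|_\infty\le C(\delta_{ii'}+\mu),\qquad\|z^{i'}\|_\infty\le C'(\delta_{ii'}+\mu)/n.
\]
Averaging the state equations yields
\[
\dot m=\frac vn+\frac1n\sum_{i'}z^{i'}+\theta\one_{U_0}\Y(a_1\pi^1-Bm),
\]
with $B$ as in \eqref{eq:mean}. Another application of Lemma~\ref{lem:stable} gives
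\[
\mu\le\frac Cn+\frac{C'}n\Big(\frac1n+\mu\Big)+C'h_1\mu,
\]
so $\mu\le C/n$. Since $u^{i'}-\delta_{ii'}v=\theta\one_{U_0}y^{i'}+z^{i'}$, all the bounds in \eqref{E} follow.
\end{proof}

\subsection{Solvability of the game and the upper bound}

\begin{theorem}[Upper bound for all protocols]\label{thm:upper}
There are constants $h_*,n_*,C$, depending only on the data, with the following property. If $h_1\le h_*$ and $n\ge n_*$, then every protocol with horizons $h_1\le\dots\le h_k\le T$ has a unique equilibrium. Its outcome is affine in $\lambda$, with a deterministic slope that does not depend on $q_0,\sigma,\sigma_0$. Moreover,
\[
\|\partial_\lambda Q^i\|_\infty\le C\,\Gamma,\qquad\|\partial_\lambda p^l\|_\infty\le C\gamma_l\cdots\gamma_k,\qquad|\Lambda|\le C\,\Gamma.
\]
\end{theorem}

\begin{proof}
Let $M_0$ be the constant of Lemma~\ref{lem:effort}. For $j=1,\dots,k$ in turn, let $M_j$ be the constant $C_j$ in \eqref{eq:price1}. This is legitimate because $C_j$ depends only on the data and on $M_1,\dots,M_{j-1}$. Then fix $h_*$ and $n_*$.

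Assume $(\mathrm H_e)$ for some $e\ge1$. By Lemmas~\ref{lem:price} and~\ref{lem:effort}, \eqref{P} or \eqref{E} holds at $e$. We show that move $e$ has a unique solution after every history.

Suppose that $e$ is a price move of tier $j$. Its payoff is a continuous quadratic function of its plan. For $X=R_ev$, the processes $v$ and $p^j-v$ have disjoint supports. By \eqref{P} and $\|v\|_1^2\le T\|v\|_2^2$,
\[
D_j(X,X)\le2\ip{a_{j+1}p^{j+1}-a_jp^j}{m}-\|p^j\|_2^2\le C'h_1\|v\|_1^2-\|v\|_2^2\le-\tfrac12\|v\|_2^2.
\]
There is therefore a unique maximizer, and it is a continuous affine function of the history.

Suppose that $e$ is an effort move. Since $I_e$ has length at most $h_1$, \eqref{eq:DF} and \eqref{E} give
\[
\big|D^F_i(R^{i'}_ev,R^i_ev')+\theta^{-1}\delta_{ii'}\ip v{v'}\big|\le C'h_1\Big(\delta_{ii'}+\frac1n\Big)\|v\|_2\|v'\|_2.
\]
Taking $i'=i$ shows that each seller's payoff is strictly concave in its own plan. The Nash equilibria of this move are thus the solutions of the first-order conditions. These form a linear system with operator $-\theta^{-1}(\mathrm{Id}+\mathcal E)$, where $\mathcal E$ has norm at most $C'h_1\le1/2$ with respect to $\max_i\|v^i\|_2$. Again the solution is unique, and it is continuous and affine in the history.

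There are finitely many moves, so the one-shot deviation principle applies and $(\mathrm H_{e-1})$ follows. By induction $(\mathrm H_0)$ holds, which proves existence and uniqueness. The slope in $\lambda$ is $R_01$, and the stated bounds are Lemma~\ref{lem:price} with $j=k+1$.

The linear parts of all the equations just solved involve only the forms \eqref{eq:DF}--\eqref{eq:Dj}. Hence responses do not depend on $q_0,\sigma,\sigma_0$. When these three parameters vanish, the isometry $x_t\mapsto2\E x_t-x_t$, applied to every plan, is a symmetry of the game. It fixes exactly the deterministic processes. By uniqueness, $R_ev$ is deterministic whenever $v$ is.
\end{proof}

\section{Optimal Posting Protocols}\label{sec:optimal}

From now on $M_0,\dots,M_k$ are fixed. All constants, including those in $O(\cdot)$, depend only on the data unless indicated otherwise.

\subsection{The leading term of the response}

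For deterministic $f$, let $x=G_df$ vanish on $[0,d]$ and solve $\dot x=\theta\Y(f-(b+a_1^2)x)$ on $[d,T]$. Equivalently,
\[
-\ddot x+\alpha\dot x+\theta(b+a_1^2)x=\theta f,\qquad x(d)=0,\qquad\dot x(T)=0.
\]
Let $\delta_\pm=\alpha/2\pm(\alpha^2/4+\theta(b+a_1^2))^{1/2}$, and put
\[
\varphi(t)=\frac{\exp(\delta_+t)-\exp(\delta_-t)}{\delta_+-\delta_-},\qquad
\psi(t)=\frac{\delta_+\exp(\delta_-(t-T))-\delta_-\exp(\delta_+(t-T))}{\delta_+-\delta_-}.
\]
Since $\delta_-<0<\delta_+$, the function $\psi$ is positive. The kernel of $G_d$ is
\[
G_d(t,s)=\theta\exp(-\alpha(s-d))\,\varphi(t\wedge s-d)\,\frac{\psi(t\vee s)}{\psi(d)},\qquad t,s\in[d,T],
\]
and it is zero otherwise. In particular, for some $c_0>0$ and all $s\ge d$,
\begin{equation}\label{eq:green}
G_d(t,s)\ge c_0(t\wedge s-d)^+,\qquad G_d(t,s)=\theta(t\wedge s-d)^+\frac{\psi(t)}{\psi(d)}\big(1+O(s-d)\big).
\end{equation}

Let $e_l(s)$ be the move of tier $l$ whose interval contains $s$. We define an operator $K_e$ for each move $e$ of tier $j\le k+1$, by recursion on $j$. Given a deterministic $v$ on $I_e$, set $\tilde\pi^j=v$ and
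\begin{equation}\label{eq:K}
\tilde\pi^l(s)=a_{l+1}\one_{U_l(e)}(s)\int_0^TK_{e_l(s)}(t,s)\,\tilde\pi^{l+1}(t)\,dt\quad(l=j-1,\dots,1),\qquad K_ev=a_1G_{d_e}\tilde\pi^1.
\end{equation}
By induction, $K_e$ has a bounded nonnegative kernel $K_e(t,s)$ that vanishes for $t\le d_e$.

\begin{lemma}\label{lem:leading}
Under the assumptions of Theorem~\ref{thm:upper}, put $\eta=h_1+1/n$. If $e$ is a move of tier $j\le k+1$ and $X=R_ev$ with $v$ deterministic, then $\|m-K_ev\|_\infty\le C\eta\gamma_j\|v\|_1$. In particular,
\begin{equation}\label{eq:leading}
\Lambda=\ip{1}{K_01}+O(\eta\,\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction on $j$, with $\|v\|_1=1$ and the notation of Lemma~\ref{lem:price}. All responses in this proof are deterministic.

Let $l<j$, and use \eqref{eq:leaderfoc} with deterministic $v'$. The induction hypothesis and \eqref{eq:price1} give
\[
\|\hat m-K_{e'}v'\|_\infty\le C\eta\gamma_l\|v'\|_1,\qquad\|K_{e'}v'\|_\infty\le C\gamma_l\|v'\|_1,\qquad\|\hat p^l-v'\|_\infty\le Ch_1\|v'\|_1.
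\]
Comparing \eqref{eq:leaderfoc} with \eqref{eq:K} and using duality, we find
\[
|\pi^l-\tilde\pi^l|_s\le C\gamma_l\int_{s-h_l}^T\big(|\pi^{l+1}-\tilde\pi^{l+1}|_t+\eta|\pi^{l+1}|_t\big)dt+Ch_1\int_{s-h_l}^T|r^l|_t\,dt+C\gamma_l\gamma_j.
\]
For $l=j-1$ the first integral is at most $C(\eta w(s)+\gamma_j)$, by \eqref{eq:price2} and $\pi^j-\tilde\pi^j=r^j$. Descending in $l$, and using \eqref{eq:weight} and \eqref{eq:price2} at each step, we obtain
\[
|\pi^l-\tilde\pi^l|_s\le C(\eta\omega_lw(s)+\gamma_l\gamma_j),\qquad l<j.
\]
Therefore $\int_d^T(t-d)|\pi^1-\tilde\pi^1|_t\,dt\le C\eta\gamma_j$. For $j=1$, this last bound follows directly from \eqref{eq:price2}.

By \eqref{eq:mean}, the difference $x=m-K_ev$ satisfies
\[
\dot x=z^i+\theta\one_{[d,T]}\Y\big(a_1(\pi^1-\tilde\pi^1)+a_1^2\one_{U_1^c}m-(b+a_1^2)x\big).
\]
The set $U_1$ contains $(d+h_1,T)$. Lemma~\ref{lem:stable} and \eqref{eq:price1} now give $\|x\|_\infty\le C(\gamma_j/n+\eta\gamma_j+h_1^2\gamma_j)\le C\eta\gamma_j$.
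\end{proof}

\subsection{A protocol attaining the upper bound}

\begin{theorem}[The order $\Gamma$ is sharp]\label{thm:lower}
There are $h_*,n_*$ and $c_1>0$, depending only on the data, such that for $h_1\le h_*$ and $n\ge n_*$ the fixed-term protocol has $\Lambda\ge c_1\Gamma$. Consequently, for all horizons $h_1\le\dots\le h_k\le T$ with $h_1\le h_*$, and all $n\ge n_*$, the supremum of $\Lambda$ over protocols lies between two positive constant multiples of $\prod_{j=1}^kh_j^{\,j2^{k-j}}$.
\end{theorem}

\begin{proof}
Consider the fixed-term protocol. We claim that for each $j\le k+1$ and $\delta\in(0,1)$ there is $c_j(\delta)>0$ such that every move $e$ of tier $j$ satisfies
\begin{equation}\label{eq:positive}
K_e(t,s)\ge c_j(\delta)\gamma_j\qquad\text{for }s\in I_e\text{ and }t\wedge s\ge d_e+\delta h_j.
\end{equation}
For $j=1$, this follows from \eqref{eq:green}.

Let $j>1$ and $d=d_e$, and let $v\ge0$ be supported in $I_e\cap[d+\delta h_j,T]$. Then $U_l(e)=[d,T)$ for $l<j$, and all the functions $\tilde\pi^l$ are nonnegative. Write $F_l(\delta')=\int_{d+\delta'h_j}^T\tilde\pi^l$ for $\delta'\in(0,1)$.

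Remove from $[d+\delta'h_j/2,\,d+\delta'h_j]$ the initial fraction $\delta'/4$ of each interval of tier $l$. These initial pieces have total length $\delta'h_j/4$ inside $I_e$, so the remaining set has measure at least $\delta'h_j/4$. If $s$ is in this set and $t\ge d+\delta'h_j$, then $t\ge s$, and the induction hypothesis gives $K_{e_l(s)}(t,s)\ge c_l(\delta'/4)\gamma_l$. Hence
\[
F_l(\delta'/2)\ge\tfrac14\delta'a_{l+1}c_l(\delta'/4)\,h_j\gamma_l\,F_{l+1}(\delta').
\]
Starting from $F_j(\delta)=\|v\|_1$, we obtain
\[
F_1(2^{1-j}\delta)\ge c(\delta)\,h_j^{\,j-1}\gamma_1\cdots\gamma_{j-1}\|v\|_1
\]
for some $c(\delta)>0$. By \eqref{eq:green}, $K_ev(t)\ge a_1c_02^{1-j}\delta h_jF_1(2^{1-j}\delta)$ for $t\ge d+\delta h_j$. This proves \eqref{eq:positive}.

Taking $j=k+1$ and $\delta=1/2$ shows that $\ip1{K_01}$ is at least a positive constant times $\Gamma$. After decreasing $h_*$ and increasing $n_*$, the error in \eqref{eq:leading} is at most half of this lower bound.

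For general horizons, round each $h_j$ down to the nearest number $T2^{-i}$ with $i$ a nonnegative integer. This changes $\Gamma$ by a bounded factor and makes a fixed-term protocol available. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The best constant for the buyer--broker market}

Let $k=2$, and write $(h,H)=(h_1,h_2)$ and $(a,\nu)=(a_1,a_2)$. Define
\[
\Theta(s)=\int_0^TG_0(t,s)\,dt,\qquad\bar\psi(t)=\int_t^T\psi(s)\,ds,\qquad\mathcal C=a^4\nu^2\theta^3\iint_{0<s<t<T}\frac{\Theta(s)}{\psi(s)}\,\bar\psi(t)\,ds\,dt>0.
\]

\begin{theorem}[Rolling notice is asymptotically optimal]\label{thm:constant}
Let $k=2$, $h\le h_*$, $h\le H\le T$ and $n\ge n_*$. Put $\varepsilon=(H+1/n)h^2H^2$.
\begin{itemize}
\item[{\rm(i)}] Every protocol with horizons $(h,H)$ satisfies $\Lambda\le\frac{\mathcal C}6h^2(3H^2+3hH-2h^2)+C\varepsilon$.
\item[{\rm(ii)}] The rolling protocol with mesh $\Delta\le h^2$ satisfies $\Lambda=\frac{\mathcal C}6h^2(3H^2+3hH-2h^2)+O(\varepsilon)$.
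\item[{\rm(iii)}] The fixed-term protocol satisfies $\Lambda=\frac{\mathcal C}{48}h^2(2H^2+2hH+h^2)+O(\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi_l(s)$ be the date at which tier $l$ posts its price for time $s$. Let $L(s)=s-\phi_1(s)\in[0,h]$ be the notice given by the broker, and put
\[
g(t)=\int_{U_1(e_2(t))}(s-\phi_2(t))\,(t\wedge s-\phi_1(s))^+\,ds.
\]
Only those $s$ with $t-H\le\phi_2(t)\le\phi_1(s)\le t$ contribute. For them $t-H\le s\le t+h$, so $0\le g\le4hH^2$.

Apply \eqref{eq:K} with $e=0$ and $v=1$. Using \eqref{eq:green} and the smoothness of $\psi$, we get
\begin{align*}
\tilde\pi^2(t)&=a^2\nu\int_{U_1(e_2(t))}\Big(\int_0^TG_{\phi_2(t)}(t',s)\,dt'\Big)G_{\phi_1(s)}(t,s)\,ds=a^2\nu\theta^2\Big(\frac{\bar\psi(t)}{\psi(t)}+O(H)\Big)g(t),\\
\tilde\pi^1(s)&=a\nu\int_0^TG_{\phi_1(s)}(t,s)\tilde\pi^2(t)\,dt=a\nu\theta L(s)\Big(\int_s^T\frac{\psi(t)}{\psi(s)}\tilde\pi^2(t)\,dt+O(h^2H^2)\Big).
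\end{align*}
Since $\ip1{K_01}=a\int_0^T\Theta\tilde\pi^1$, it follows from \eqref{eq:leading} that every protocol satisfies
\begin{equation}\label{eq:formula}
\Lambda=a^4\nu^2\theta^3\iint_{0<s<t<T}\frac{\Theta(s)}{\psi(s)}\,\bar\psi(t)\,L(s)\,g(t)\,ds\,dt+O(\varepsilon).
\end{equation}

(i) The function $F(t)=\bar\psi(t)\int_0^t\Theta/\psi$ is nonnegative and Lipschitz. As $L\le h$, the double integral in \eqref{eq:formula} is at most $h\int_0^TFg$. In the definition of $g$, bound $s-\phi_2(t)$ by $s-t+H$. Exchange the order of integration and substitute $x=t-\phi_1(s)\in[0,H]$. Since $|t-s|\le H$ on the domain of integration,
\[
\int_0^TF(t)g(t)\,dt\le\int_0^T(F(s)+CH)\int_0^H(L(s)+H-x)\,(x\wedge L(s))\,dx\,ds.
\]
The inner integral is increasing in $L(s)$. It is therefore at most
\[
\Phi=\int_0^H(h+H-x)(x\wedge h)\,dx=\frac h6(3H^2+3hH-2h^2).
\]
As $\mathcal C=a^4\nu^2\theta^3\int_0^TF$, this proves (i).

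(ii) In the rolling protocol, $h-2\Delta\le L(s)\le h$ for $s\ge h$, and $H-2\Delta\le t-\phi_2(t)\le H$ for $t\ge H$. The buyer moves first, so $U_1(e_2(t))=\{s:\phi_1(s)\ge\phi_2(t)\}$.

Let $2H\le t\le T-H$ and put $x=t-s+h$. The two factors in the integrand of $g(t)$ are $h+H-x+O(\Delta)$ and $(x\wedge h)^++O(\Delta)$. The set on which the integrand is positive differs from $\{0\le x\le H\}$ by a set of measure $O(\Delta)$. Hence $g(t)=\Phi+O(\Delta H^2)$. The excluded values of $s$ and $t$ have measure $O(H)$, so \eqref{eq:formula} gives (ii).

(iii) Here $L$ is $h$-periodic with mean $h/2$, and $g$ is $H$-periodic. Write $H=Mh$. For $ih\le s<(i+1)h\le H$, we have $\int_0^H(t\wedge s-ih)^+dt=\int_{ih}^s(H-u)\,du$. Therefore
\begin{align*}
\int_0^Hg(t)\,dt&=\sum_{i=0}^{M-1}\iint_{ih<u<s<(i+1)h}s(H-u)\,du\,ds\\
&=h^4\sum_{i=0}^{M-1}\Big(\frac{i(M-i)}2+\frac{M-i}3-\frac i6-\frac18\Big)=\frac{h^4M(2M^2+2M+1)}{24}.
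\end{align*}
Thus $g$ has mean $h(2H^2+2hH+h^2)/24$.

Tile $[0,T]^2$ by squares of side $H$. The weight $\Theta(s)\bar\psi(t)/\psi(s)$ varies by $O(H)$ on each square, and the diagonal squares have total area $TH$. Replacing $L$ and $g$ by their means in \eqref{eq:formula} therefore costs $O(\varepsilon)$, which proves (iii).
\end{proof}

With $x=h/H\in(0,1]$, the ratio of the leading terms in (ii) and (iii) is
\[
12-\frac{28x^2}{2+2x+x^2}\in\Big[\frac{32}5,\,12\Big).
\]
For equal horizons, the two leading terms are $\frac23\mathcal Ch^4$ and $\frac5{48}\mathcal Ch^4$.

\section{Comparison with Full Commitment}\label{sec:full}

We finally compare these bounds with the mean field solution of \cite{BYW25}, taking $k=2$ and $\mathbb G=\mathbb F^0$. By their Section~3.1, the mean field quality induced by a price $p^1$ is the unique solution of
\[
dm^*=\theta\,\Y(ap^1-bm^*)\,dt+\sigma_0dW^0,\qquad m^*_0=q_0.
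\]
The deviation of a representative seller from $m^*$ has conditional mean zero and does not depend on prices. The leaders' limiting problems are therefore, up to additive constants, the problems \eqref{eq:Jj} with every $Q^i$ replaced by $m^*$. We take $q_0=0$, so that expected quality is due to demand alone.

\begin{proposition}[Cost of limited commitment]\label{prop:full}
Let $k=2$, $\mathbb G=\mathbb F^0$ and $q_0=0$.
\begin{itemize}
\item[{\rm(i)}] In the full-commitment mean field solution, expected total quality is $\Lambda^*\lambda$, where $\Lambda^*>0$ depends only on the data. The buyer's payoff exceeds its value at $\lambda=0$ by $\Lambda^*\lambda^2/2$.
\item[{\rm(ii)}] Let $h\le h_*$, $h\le H\le T$ and $n\ge n_*$. In every protocol with horizons $(h,H)$, expected total quality is at most $Ch^2H^2|\lambda|$ in absolute value. The buyer's payoff exceeds its value at $\lambda=0$ by at most $Ch^2H^2\lambda^2$.
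\end{itemize}
\end{proposition}

\begin{proof}
When $q_0=\lambda=0$, the isometry $x_t\mapsto x_t-2\E x_t$ is a symmetry of both games. Whenever the solution is unique, all its components therefore have mean zero.

(i) Let $K$ be the linear part of the map $p^1\mapsto m^*$. It is bounded by Lemma~\ref{lem:stable}. For $x=Kp$ and $y=\Y(ap-bx)$, we have $\dot x=\theta y$ and $x_0=y_T=0$. Integration by parts in the product $xy$ gives
\[
a\ip p{Kp}=b\|x\|_2^2+\theta\|y\|_2^2+\frac{\alpha}{2\theta}\E x_T^2.
\]
The right side is positive unless $p=0$. Hence $K^*1\ne0$, and the broker's payoff has Hessian $-A$ with
\[
A=\mathrm{Id}+a(K+K^*)+2\kappa_1K^*K\ge\mathrm{Id}.
\]
The response of $m^*$ to the buyer's price is then $V=\nu KA^{-1}K^*\ge0$, and $V1\ne0$ because $\ip1{V1}>0$. The buyer's payoff has Hessian $-(\mathrm{Id}+2\nu V+2\kappa_2V^2)$. The solution is thus unique, and
\[
\Lambda^*=\ip{V1}{(\mathrm{Id}+2\nu V+2\kappa_2V^2)^{-1}V1}>0.
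\]
By the envelope theorem, the derivative of the buyer's value in $\lambda$ is $\E\int_0^Tm^*_t\,dt=\Lambda^*\lambda$.

(ii) The outcome is $X^0+\lambda\hat X$, where $X^0$ has mean zero and $\hat X=R_01$ is deterministic. Expected total quality is therefore $\Lambda\lambda$, and $D_2(X^0,\hat X)=0$. The buyer's gain is $\lambda^2$ times
\[
\tfrac12D_2(\hat X,\hat X)\le\Lambda-\nu\ip{\hat p^2}{\hat m}-\tfrac12\|\hat p^2\|_2^2\le\Lambda+\tfrac{\nu^2}2\|\hat m\|_2^2.
\]
Theorem~\ref{thm:upper} bounds the right side by $Ch^2H^2$.
\end{proof}

No schedule of short postings can therefore reproduce the demand response of the full-commitment solution, however many sellers there are. This conclusion concerns exact pure equilibria with the linear posted prices of the original model. It does not cover two-part tariffs, or approximate equilibria that may use trigger strategies as in \cite{R80}. For $k\ge3$ we have determined the sharp order but not the best constant.

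\appendix
\section{Proof of the Auxiliary Result}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $x^0_t=\int_0^t\exp(-\alpha'(t-s))f_s\,ds$ and $\zeta=\one_{[t_*,T]}\Y Bx$. Then $\|x^0\|_\infty\le\|f\|_1$ and
\begin{equation}\label{eq:app}
x^0_t-x_t=\theta\int_0^t\exp(-\alpha'(t-s))\zeta_s\,ds.
\end{equation}
The weight $\varpi_t=\exp((\alpha'-\alpha)t)$ satisfies $\varpi_t\exp(-\alpha'(t-s))=\varpi_s\exp(-\alpha(t-s))$. The operator $\varpi B$ is self-adjoint and nonnegative. By Fubini's theorem and completion of the square,
\[
\theta\ip{\varpi\zeta}{\zeta}=\ip{x^0-x}{\varpi Bx}\le\tfrac14\ip{x^0}{\varpi Bx^0}\le C\|f\|_1^2.
\]
Since $\varpi\ge\exp(-\alpha T)$, we obtain $\|\zeta\|_2\le C\|f\|_1$. The claim now follows from \eqref{eq:app}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ba\c{s}ar and Haurie(1984)]{BH84}
T.~Ba\c{s}ar and A.~Haurie (1984). Feedback equilibria in differential games with structural and modal uncertainties. In \emph{Advances in Large Scale Systems}, vol.~1, JAI Press.

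\bibitem[Bensoussan et al.(2025)]{BHWY25}
A.~Bensoussan, Z.~Huang, S.~Wang and S.~C.~P.~Yam (2025). On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380.

\bibitem[Bi et al.(2024)]{BL24}
Y.~Bi, J.~Liu, C.~Zhao, J.~Zhao, K.~Ren and L.~Xiong (2024). Share: Stackelberg--Nash based data markets. \emph{Proc. IEEE International Conference on Data Engineering}.

\bibitem[Bo et al.(2025)]{BYW25}
L.~Bo, D.~Yang and S.~Wang (2025). Dynamic data pricing: A mean field Stackelberg game approach. arXiv:2512.21585.

\bibitem[Bo et al.(2026)]{BYH26}
L.~Bo, D.~Yang and Y.~Huang (2026). Dynamic pricing for a two-sided data market platform. arXiv:2607.17119.

\bibitem[Durand-Viel and Villeneuve(2010)]{DV10}
L.~Durand-Viel and B.~Villeneuve (2010). Strategic capacity investment under hold-up threats: The role of contract length and width. MPRA Paper 20646.

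\bibitem[Fallah et al.(2024)]{FJ24}
A.~Fallah, M.~I.~Jordan, A.~Makhdoumi and A.~Malekian (2024). On three-layer data markets. arXiv:2402.09697.

\bibitem[Huang and Yang(2020)]{HY20}
M.~Huang and X.~Yang (2020). Mean field Stackelberg games: State feedback equilibrium. \emph{IFAC-PapersOnLine} 53(2).

\bibitem[Kydland and Prescott(1977)]{KP77}
F.~E.~Kydland and E.~C.~Prescott (1977). Rules rather than discretion: The inconsistency of optimal plans. \emph{Journal of Political Economy} 85, 473--491.

\bibitem[Moon and Ba\c{s}ar(2018)]{MB18}
J.~Moon and T.~Ba\c{s}ar (2018). Linear quadratic mean field Stackelberg differential games. \emph{Automatica} 97, 200--213.

\bibitem[Nourian et al.(2012)]{NC12}
M.~Nourian, P.~E.~Caines, R.~P.~Malham\'e and M.~Huang (2012). Mean field LQG control in leader-follower stochastic multi-agent systems: Likelihood ratio based adaptation. \emph{IEEE Transactions on Automatic Control} 57, 2801--2816.

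\bibitem[Radner(1980)]{R80}
R.~Radner (1980). Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. \emph{Journal of Economic Theory} 22, 136--154.

\bibitem[Reinganum and Stokey(1985)]{RS85}
J.~F.~Reinganum and N.~L.~Stokey (1985). Oligopoly extraction of a common property natural resource: The importance of the period of commitment in dynamic games. \emph{International Economic Review} 26, 161--173.

\bibitem[Rey and Salani\'e(1990)]{ReS90}
P.~Rey and B.~Salani\'e (1990). Long-term, short-term and renegotiation: On the value of commitment in contracting. \emph{Econometrica} 58, 597--619.

\bibitem[Schaumburg and Tambalotti(2007)]{ST07}
E.~Schaumburg and A.~Tambalotti (2007). An investigation of the gains from commitment in monetary policy. \emph{Journal of Monetary Economics} 54, 302--324.

\bibitem[Simaan and Cruz(1973)]{SC73}
M.~Simaan and J.~B.~Cruz, Jr. (1973). Additional aspects of the Stackelberg strategy in nonzero-sum games. \emph{Journal of Optimization Theory and Applications} 11, 613--626.

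\end{thebibliography}

\end{document}
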